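\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rh}{\widehat{\mathcal{R}}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Mf}{\mathfrak{M}}
\newcommand{\Grid}{\mathcal{G}}
\newcommand{\bs}{\beta^\star}
\newcommand{\bls}{\beta_{\mathrm{LS}}}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\bhls}{\widehat{\beta}_{\mathrm{LS}}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\Dh}{\widehat{D}}
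\newcommand{\thh}{\widehat{\theta}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How much unlabeled data does fine-tuning need? Minimax rates for semi-supervised domain adaptation under confounded additive shifts of arbitrary spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-supervised domain adaptation (SSDA), source data and unlabeled covariates make up for a shortage of target labels. For anticausal linear models in which a low-dimensional hidden confounder perturbs the target, Ha and Chen found the optimal dependence on the number of target labels, given an eigen-gap, bounded condition numbers and large auxiliary samples. We determine the minimax excess risk jointly in all the sample sizes, for every spectrum of the shift. Let $1+\theta_1\ge\dots\ge1+\theta_d$ be the eigenvalues of the target covariance relative to the source covariance. With $n_0$ target labels, $n_1$ source labels, and $N$ covariate vectors in the less sampled domain, the minimax excess risk in units of the noise variance is of order
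\[
\min\Big\{\frac{d}{n_0},\ \frac{d}{n_1}+\min_k\Big(\frac{k}{n_0}+\theta_{k+1}+\frac{d}{N\theta_k}\Big)\Big\}
\]
whenever either quantity is below a constant. The upper and lower bounds match without logarithmic factors and need no assumption on rank, eigen-gap or conditioning. For shifts of rank $r$, the worst-case cost of locating the shift is $\sqrt{d/N}$, while a confounder of strength $d/r$ requires no unlabeled data. Fine-tuning along generalized eigenvectors, with their number chosen by validation, attains the rate up to an additive $1/n_0$ and has no tuning parameter.
\end{abstract}

\section{Introduction}

A predictor fitted in one environment often has to be used in another, where covariates are cheap and labels are expensive. Semi-supervised domain adaptation (SSDA) asks how to combine the old data, the new covariates and a few new labels. An answer requires a model of how the environments differ, and structural causal models (SCMs) supply one by describing the difference as an intervention~\cite{anchor,chenbuhlmann}.

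Ha and Chen~\cite{hachen} developed a minimax theory of SSDA for anticausal linear SCMs. Their first main theorem concerns confounded additive (CA) shifts, in which an $r$-dimensional hidden variable acts on both the $d$ covariates and the label in the target. Unlabeled data reveal the $r$ directions in which the predictor must change, and their estimator FT-DIP spends the $n_0$ target labels on these directions. The resulting error $r/n_0$ cannot be improved.

This settles the role of target labels once the shift has been located accurately. The cost of locating it was left undetermined. The upper bound of~\cite{hachen} diverges as the weakest confounding direction vanishes, depends on condition numbers and coefficient norms, and needs at least $d$ unlabeled observations in each domain. The accompanying lower bound involves $n_0$ alone. How many source labels and unlabeled observations are necessary? What is achievable when the confounder is too weak to be seen, or has many directions of decaying strength? Can one method be optimal without being told any of this? We answer these questions up to constant factors.

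\subsection{Our contributions}

We make three contributions. First, we introduce fine-tuning along generalized eigenvectors (FT-GEV) and bound its excess risk under every CA shift (Theorem~\ref{thm:upper}). The bound strengthens Theorem~4.1 of~\cite{hachen}: it dispenses with the eigen-gap and the low rank, is invariant under linear changes of coordinates, and allows the unlabeled samples to be empty. Second, we prove a matching lower bound for each fixed spectrum and all sample sizes (Theorem~\ref{thm:lower}). This gives necessary and sufficient conditions for the rate $r/n_0$. Third, we show that hold-out validation selects the fine-tuning dimension with no logarithmic cost in the number of candidates (Theorem~\ref{thm:adaptive}). As a by-product, we show that unlabeled target data remove the intervention dimension from the label complexity of anticausal weight shifts (Corollary~\ref{cor:aw}).

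\subsection{Related work}

\textit{Adaptation under SCMs.} The model, and the principle that unlabeled covariates should determine the fine-tuning subspace, are due to~\cite{hachen}. To our knowledge their bounds are the best available for SSDA under CA shifts. More recently, Kostin et al.~\cite{kostin} characterized when target labels suffice to choose among source-trained predictors on candidate invariant feature sets. Their bounds are governed by risk margins and do not address the unlabeled sample size.

\textit{Factor regression and semi-supervised learning.} Once the source covariance and predictor are known, a CA shift resembles latent factor regression, and FT-GEV resembles principal component regression. Bing et al.~\cite{bing} give finite-sample upper bounds for the latter with an adaptive number of components, also when $d$ exceeds the sample size. Their benchmark observes the latent factor, so their bounds are informative for strong factors. Our benchmark is the best linear predictor, and weak factors are the difficult case. For a symmetric mixture of two spherical Gaussians, \c{T}ifrea et al.~\cite{tifrea} found that the minimax rate is the best of a trivial, a supervised and an unsupervised rate. A similar trichotomy appears in the rank-one case of our formula.

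\textit{Spectral methods and model selection.} Comparing two covariance matrices through generalized eigenvectors goes back at least to~\cite{fukunaga}. The passage between fast and slow rates as a gap closes is known for the reconstruction error of PCA~\cite{reisswahl}, as are lower bounds obtained by rotating a fixed spectrum~\cite{wahl}. Our perturbation argument borrows from the gap-free Wedin theorem~\cite{allenzhu} the idea of cutting the two spectra at different levels. It has to deliver a weighted bound that remains useful for arbitrarily large eigenvalues and a singular sample covariance. Our validation argument adapts to random design the observation that ordered families of linear smoothers have bounded complexity~\cite{kneip,bellecyang}.

\section{Preliminaries and background}

This section fixes the model and recalls the guarantee that we improve. We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\|x\|_S^2=x^\top Sx$, and $\dist_S$ for distance in $\|\cdot\|_S$. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $a\wedge b=\min\{a,b\}$.

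\subsection{SSDA problem setup}

The target domain has index $m=0$ and the source has index $m=1$. From domain $m$ we observe $n_m\ge1$ copies of $(X^{(m)},Y^{(m)})\in\R^d\times\R$ and $n_{\mathrm u,m}\ge0$ further copies of $X^{(m)}$, all independent. Put
\[
N_m=n_m+n_{\mathrm u,m},\qquad N=N_0\wedge N_1 .
\]
Let $\Sigma_m=\E[X^{(m)}X^{(m)\top}]$ and $\Risk_m(\beta)=\E(Y^{(m)}-\beta^\top X^{(m)})^2$. The minimizers of $\Risk_0$ and $\Risk_1$ are $\bs$ and $\bls$. The target excess risk is
\[
\Ex(\beta)=\Risk_0(\beta)-\Risk_0(\bs)=\|\beta-\bs\|_{\Sigma_0}^2 .
\]
We use the CA model of~\cite{hachen}, allowing any rank $0\le r\le d$.

\begin{assumption}[CA shift]\label{as:ca}
Let $\xi_X\in\R^d$, $\xi_Y\in\R$ and $Z\in\R^r$ be independent and centered, with $\E ZZ^\top=\Id_r$. The two distributions are given by
\begin{align*}
Y^{(1)}&=\xi_Y,& X^{(1)}&=BX^{(1)}+bY^{(1)}+\xi_X,\\
Y^{(0)}&=\xi_Y+w^\top Z,& X^{(0)}&=BX^{(0)}+bY^{(0)}+\xi_X+WZ,
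\end{align*}
where $\Id-B$ is invertible and $A=(\Id-B)^{-1}(W+bw^\top)$ has rank $r$.
\end{assumption}

Thus $(X^{(0)},Y^{(0)})$ is distributed as $(X^{(1)}+AZ,\,Y^{(1)}+w^\top Z)$, and
\begin{equation}\label{eq:add}
\Sigma_0=\Sigma_1+AA^\top,\qquad \Risk_0(\beta)=\Risk_1(\beta)+|w-A^\top\beta|^2 .
\end{equation}

\begin{assumption}[Tails and noise level]\label{as:tails}
We have $\Sigma_1\succ0$ and $\Risk_0(\bs)\le\sigma^2$, where $\sigma>0$. For some $K\ge2$, all $u\in\R^d$ and $m=0,1$, we have $\|u^\top X^{(m)}\|_{\psi_2}\le K\|u\|_{\Sigma_m}$. The residuals $Y^{(0)}-\beta^{\star\top}X^{(0)}$ and $Y^{(1)}-\bls^\top X^{(1)}$ have sub-Gaussian norm at most $K\sigma$.
\end{assumption}

For Gaussian data one may take $K=2$ and $\sigma^2=\Risk_0(\bs)$, whatever the covariances and coefficients. In general the residuals need not be independent of the covariates. Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $K$.

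\subsection{The baseline guarantee for FT-DIP}\label{sec:baseline}

FT-DIP estimates $\col(A)$ from the difference of the two unlabeled sample covariances. It takes as inputs $r$ and a radius that must exceed a function of the unknown coefficients. Let $\sigma_X,\sigma_Y$ be sub-Gaussian parameters of the covariates and labels, let $\kappa_{\min}=\sigma_X^2/\lambda_{\min}(\Sigma_1)$, and let $\kappa_{\rm gap}\gtrsim1$ be $\sigma_X^2$ divided by the eigen-gap parameter of~\cite{hachen}, which is a lower bound on the $r$-th eigenvalue of $AA^\top$. Write $N_{\rm u}=n_{\mathrm u,0}\wedge n_{\mathrm u,1}$ and $t\asymp\log(1/\delta)$. Under conditions that include $n_0\gtrsim rt$, $n_1\gtrsim dt$ and $N_{\rm u}\gtrsim\kappa_{\rm gap}^2(d+t)$, Theorem~4.1 of~\cite{hachen} gives, with probability $1-\delta$,
\begin{equation}\label{eq:old}
\Ex(\bh_{\text{FT-DIP}})\le C_1\frac{rt}{n_0}+C_2\Big(\frac{dt}{n_1}+\frac{d+t}{N_{\rm u}}\Big).
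\end{equation}
Both $C_1$ and $C_2$ grow polynomially with condition numbers and coefficient norms, and the proof puts a factor $\kappa_{\rm gap}^2$ on the last term. Their Theorem~4.2 is a lower bound of order $r/n_0$.

Their assumptions imply Assumption~\ref{as:tails}, with $K$ a universal multiple of $\sqrt{\kappa_{\min}}$ and $\sigma$ a universal multiple of $\sigma_Y+\sigma_X(|\bs|+|\bls|)$. Our results therefore apply to all the distributions covered by~\eqref{eq:old}.

\section{Minimax framework and the spectrum of a shift}

We first identify the parameter that governs the difficulty of a CA shift, and then explain its effect in an example.

\subsection{Shift spectrum and minimax criterion}

The \emph{shift spectrum} $\theta=(\theta_1\ge\dots\ge\theta_d\ge0)$ consists of the eigenvalues of $\Sigma_1^{-1/2}\Sigma_0\Sigma_1^{-1/2}-\Id$. Exactly $r$ of them are positive. We set $\theta_0=\infty$ and $\theta_{d+1}=0$. The next lemma shows that the possible corrections $\bs-\bls$ fill an ellipsoid, which is thin in the directions where the covariance barely moves.

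\begin{lemma}\label{lem:ellipsoid}
Let $\Omega=\Sigma_1^{-1}-\Sigma_0^{-1}$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:ca} and~\ref{as:tails}, $\bs-\bls=\Omega^{1/2}z$ for some $z$ with $|z|^2=\Risk_0(\bs)-\Risk_1(\bls)\le\sigma^2$.
\item[(b)] Given any $\Sigma_0\succeq\Sigma_1\succ0$, $\bls\in\R^d$, $z\in\col(\Omega)$ and $s>0$, there is a Gaussian pair satisfying Assumption~\ref{as:ca} with these covariances and source coefficient, and with $\bs=\bls+\Omega^{1/2}z$, $\Risk_1(\bls)=s^2$ and $\Risk_0(\bs)=s^2+|z|^2$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:prelim}. For fixed $K$ and $\sigma$, let $\Pf(\theta)$ be the class of source--target pairs that satisfy both assumptions and have spectrum $\theta$. The covariances themselves are unknown. For a class $\Pf$, define the minimax excess risk at confidence $9/10$ by
\[
\Mf(\Pf)=\inf\Big\{\rho\ge0:\ \text{some estimator $\bh$ has }\sup_{P\in\Pf}P\{\Ex(\bh)>\rho\}\le\tfrac1{10}\Big\},
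\]
where estimators may use all four samples. Our results are stated in terms of
\begin{equation}\label{eq:psi}
\psi_k(t)=\frac{k+t}{n_0}+\frac{d+t}{n_1}+\theta_{k+1}+\frac{d+t}{N\theta_k},\qquad
\psi(t)=\frac{d+t}{n_0}\wedge\min_{0\le k\le r}\psi_k(t),\qquad \psi=\psi(0).
\end{equation}

\subsection{Illustrative example with one confounder}

Let $\Sigma_1=\Id$ and $\Sigma_0=\Id+\theta_1vv^\top$ with $|v|=1$. By Lemma~\ref{lem:ellipsoid}, the correction is parallel to $v$ and has squared length at most $\sigma^2\theta_1/(1+\theta_1)$. Ignoring it costs at most $\sigma^2\theta_1$.

Heuristically, $N$ covariate vectors determine $v$ up to a squared angle $d(1+\theta_1)/(N\theta_1^2)$. Multiplying by the squared length suggests that fine-tuning along the estimated direction leaves a bias $\sigma^2d/(N\theta_1)$. A direction that is hard to find therefore carries little signal, and the smaller of the two costs never exceeds $\sigma^2\sqrt{d/N}$. The next section proves that this trade-off holds for all directions simultaneously and that no estimator escapes it.

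\section{A new SSDA method and its excess risk guarantees}

We define the estimator, state the upper and lower bounds, and derive their consequences. Table~\ref{tab:results} gives an overview.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{||l|c|c||}
\hline
CA shift & Upper bound of~\cite{hachen} & Minimax rate (this paper)\\
\hline\hline
Rank $r$, $\theta_r\ge\gamma$, $\gamma\le1$ & $\frac r{n_0}+\frac d{n_1}+\frac{d}{N_{\rm u}\gamma^2}$ & $\frac r{n_0}+\frac d{n_1}+\big(\frac{d}{N\gamma}\wedge\sqrt{d/N}\big)$\\
Rank $r$, $\theta_r\ge\gamma$, $\gamma>1$ & at best $\frac r{n_0}+\frac d{n_1}+\frac d{N_{\rm u}}$ & $\frac r{n_0}+\frac d{n_1}+\frac{d}{N\gamma}$\\
Rank at most $r$, no gap & none & $\frac r{n_0}+\frac d{n_1}+\sqrt{d/N}$\\
Any fixed spectrum & uses only $r<d$ and the gap & $\frac d{n_1}+\min_k\big(\frac k{n_0}+\theta_{k+1}+\frac d{N\theta_k}\big)$\\
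\hline
\end{tabular}
\caption{Rates at constant confidence and unit noise level, in the range where they are below a constant. The middle column suppresses condition numbers and coefficient norms. Each entry of the last column is capped at $d/n_0$.}
\label{tab:results}
\end{table}

\subsection{Fine-tuning along generalized eigenvectors}

Let $n=\lfloor n_0/3\rfloor$. Reserve $n$ labeled target observations for fitting and another $n$ for validation, with empirical risks $\Rh_{\rm fit}$ and $\Rh_{\rm val}$. Let $\Sh_0$ be the empirical second-moment matrix of the remaining $N_0-2n\ge N_0/3$ target covariates, and $\Sh_1$ that of all $N_1$ source covariates. Let $\bhls$ be a least squares solution on the labeled source sample. Solve
\begin{equation}\label{eq:gev}
\Sh_0\uh_j=(1+\thh_j)\Sh_1\uh_j,\qquad \uh_i^\top\Sh_1\uh_j=\mathbf 1\{i=j\},\qquad \thh_1\ge\dots\ge\thh_d,
\end{equation}
and let $\Uh_k$ be the span of $\uh_1,\dots,\uh_k$. If $\Sh_1$ is singular, use the standard basis instead. The matrix $\Sh_0$ may be singular.

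\begin{itemize}
\item \textit{FT-GEV$_k$}: for $0\le k\le d$, the estimator that fine-tunes $k$ directions is
\[
\bh_k\in\argmin_{\beta\in\bhls+\Uh_k}\Rh_{\rm fit}(\beta).
\]
\end{itemize}

This path runs from source least squares at $k=0$ to target-only least squares at $k=d$. In the population, the feasible set for $k=r$ is $\bls+\col(\Sigma_0^{-1}A)$, the affine space used by FT-DIP. The two methods differ in how they estimate it. In particular, \eqref{eq:gev} ranks directions by their relative change in variance, which by Lemma~\ref{lem:ellipsoid} determines how large a correction they can carry.

\subsection{Finite-sample risk guarantees of FT-GEV}

\begin{theorem}[FT-GEV excess risk upper bound]\label{thm:upper}
Under Assumptions~\ref{as:ca} and~\ref{as:tails}, let $\delta\in(0,1/10]$ and $t=\log(11/\delta)$. If $0\le k\le r$ and $\psi_k(t)\le c$, then with probability at least $1-\delta$,
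\[
\Ex(\bh_k)\le C\sigma^2\Big[\frac{k+t}{n_0}+\frac{d+t}{n_1}+\theta_{k+1}+\frac{d+t}{N\theta_k}\Big].
\]
For $k=0$, the term $t/n_0$ may be deleted from both the condition and the bound. Moreover, if $(d+t)/n_0\le c$, then $\Ex(\bh_d)\le C\sigma^2(d+t)/n_0$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The four terms account for fitting $k$ coefficients, learning the source predictor, omitting the weaker directions, and locating the stronger ones. No separation between $\theta_k$ and $\theta_{k+1}$ is required.

In the setting of Section~\ref{sec:baseline} we have $1/\theta_r\lesssim\kappa_{\rm gap}$, so the choice $k=r$ already improves~\eqref{eq:old}. The power of $\kappa_{\rm gap}$ falls from two to one in both the bound and the sample size condition, and $rt$ and $dt$ become $r+t$ and $d+t$. For Gaussian data, the prefactors $C_1,C_2$ become universal multiples of the oracle risk. The next theorem shows that the best choice of $k$ is optimal for every spectrum.

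\begin{theorem}[Minimax excess risk lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. For every $d\ge1$, every spectrum $\theta$, all sample sizes and every estimator $\bh$, some Gaussian pair $P\in\Pf(\theta)$ satisfies
\[
P\big\{\Ex(\bh)\ge c\sigma^2(\psi\wedge1)\big\}\ge\tfrac14 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By Markov's inequality, the same order bounds the minimax expected excess risk from below. To specialize to low rank, let $\Pf_{r,\gamma}$ be the union of $\Pf(\theta)$ over spectra with $\theta_r\ge\gamma$ and $\theta_{r+1}=0$, where $1\le r\le d$ and $\gamma\ge0$. The class $\Pf_{r,0}$ contains all shifts of rank at most $r$.

\begin{corollary}[Minimax rates]\label{cor:rate}
For every spectrum and all sample sizes,
\[
\Mf(\Pf(\theta))\wedge\sigma^2\asymp\sigma^2(\psi\wedge1).
\]
Furthermore, with the convention $d/0=\infty$,
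\begin{equation}\label{eq:rank}
\Mf(\Pf_{r,\gamma})\wedge\sigma^2\asymp\sigma^2\min\Big\{1,\ \frac d{n_0},\ \frac r{n_0}+\frac d{n_1}+\Big(\frac{d}{N\gamma}\wedge\sqrt{\frac dN}\Big)\Big\}.
\end{equation}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. When $r=o(d\wedge n_0)$, formula~\eqref{eq:rank} shows that the rate $\sigma^2r/n_0$ is attainable on $\Pf_{r,\gamma}$ \emph{if and only if}
\[
n_1\gtrsim\frac{dn_0}{r}\qquad\text{and}\qquad N\gtrsim\frac{dn_0}{r}\Big(\frac1\gamma\wedge\frac{n_0}{r}\Big).
\]
Without an eigen-gap, order $d(n_0/r)^2$ covariate vectors per domain are thus necessary and sufficient. At the other extreme, if $\gamma\gtrsim d/r$, the labeled covariates already satisfy the second condition. Unlabeled data are then unnecessary, even when $n_0\ll d$.

The corollary also covers shifts of full rank. If $\theta_j=j^{-a}$ for a fixed $a>0$ and the auxiliary samples are large enough, the rate is $\sigma^2\min\{d/n_0,\,n_0^{-a/(a+1)}\}$. The number of target labels needed is then bounded independently of $d$.

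\subsection{A consequence for anticausal weight shifts}

Under the anticausal weight (AW) shifts of~\cite{hachen}, $X^{(m)}=a_mY+\xi$ and $Y^{(m)}=Y$, where $Y$ and $\xi$ are independent and centered, with laws that do not depend on $m$. If $a_0$ lies in an $r_{\sf aw}$-dimensional affine space spanned by several sources, their Theorems~4.5 and~4.6 give the rate $r_{\sf aw}/n_0$ without unlabeled target data. With such data, an AW shift can be treated as a CA shift of rank one, in which $Y$ plays the role of the confounder.

\begin{corollary}\label{cor:aw}
In the AW model with one source, let $a_1$ and $a_0\ne0$ be arbitrary. Suppose that $\nu^2=\E Y^2>0$, $S=\E\xi\xi^\top\succ0$, $\|Y\|_{\psi_2}\le K\nu$, and $\|u^\top\xi\|_{\psi_2}\le K\|u\|_S$ for all $u$. Let $\bh$ be FT-GEV$_1$ with $\bhls$ replaced by $0$, and with $\Sh_1$ computed from the residuals of the regression of $X$ on $Y$ in the labeled source sample. With $\delta,t$ as in Theorem~\ref{thm:upper} and $\vartheta=\nu^2a_0^\top S^{-1}a_0$, put
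\[
\psi_{\sf aw}=\frac t{n_0}+\frac{d+t}{n_1}+\Big(\vartheta\wedge\frac{d+t}{(n_1\wedge N_0)\vartheta}\Big).
\]
If $\psi_{\sf aw}\le c$, then $\Ex(\bh)\le C\,\Risk_0(\bs)\,\psi_{\sf aw}$ with probability at least $1-\delta$.
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The last term is at most $\sqrt{(d+t)/(n_1\wedge N_0)}$. With enough source labels and target covariates, the rate is therefore at most $1/n_0$, and no span condition is needed.

\section{Selecting the fine-tuning dimension}

The best $k$ in Theorem~\ref{thm:upper} depends on the unknown spectrum. As in the MASFT procedure of~\cite{hachen}, we select by validation. Let $\Grid$ be the set of elements of $\{0,d\}\cup\{1,2,4,8,\dots\}$ that do not exceed $d\wedge n$, and let
\[
\widehat k\in\argmin_{k\in\Grid}\Rh_{\rm val}(\bh_k).
\]
The estimator $\bh_{\widehat k}$ requires one generalized eigendecomposition and $O(\log(2d))$ least squares fits. It uses no knowledge of $r$, $\theta$, $\sigma$, $K$ or $\delta$.

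\begin{theorem}[Adaptation]\label{thm:adaptive}
Under Assumptions~\ref{as:ca} and~\ref{as:tails}, let $\delta\in(0,1/10]$ and $t=\log(11/\delta)$. If $\psi(t)\le c$, then with probability at least $1-\delta$,
\[
\Ex(\bh_{\widehat k})\le C\sigma^2\psi(t).
\]
\end{theorem}

The proof is in Appendix~\ref{app:select}. At constant confidence the bound is $C\sigma^2(\psi+1/n_0)$. This is the minimax rate on every $\Pf_{r,\gamma}$, and on every $\Pf(\theta)$ with $\theta_1\ge1/n_0$. The validation bound in~\cite{hachen} would add a term of order $\sqrt{\log|\Grid|/n_0}$, and a fast-rate union bound would add $\log|\Grid|/n_0$. Both are avoided because the candidates are least squares fits on nested spaces.

\section{Discussion}

Up to constants, the difficulty of SSDA under a CA shift is determined by the relative spectrum of the two covariance matrices, and one fine-tuning path is optimal for all spectra. Our characterization concerns excess risks below the noise level. When $\psi$ exceeds a constant, we show only that an error of order $\sigma^2$ is unavoidable. We have not determined sharp constants, or whether the additive $1/n_0$ is needed for adaptation, and Corollary~\ref{cor:aw} is an upper bound only. The joint rate for the sparse connectivity shifts of~\cite{hachen} is a separate question, since there the covariate distribution may carry no information about the shift.

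\appendix

\section{Preliminaries and technical lemmas}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}

The case $r=0$ is immediate. Put $u=w-A^\top\bls$ and $G=\Id_r+A^\top\Sigma_1^{-1}A$. By~\eqref{eq:add},
\[
\Risk_0(\bls+x)=\Risk_1(\bls)+x^\top\Sigma_0x-2x^\top Au+|u|^2 .
\]
Since $\Sigma_0\Sigma_1^{-1}A=AG$, we have $\Sigma_0^{-1}A=\Sigma_1^{-1}AG^{-1}$ and $\Id_r-A^\top\Sigma_0^{-1}A=G^{-1}$. Minimizing over $x$ gives
\[
\bs-\bls=LG^{-1/2}u,\qquad \Risk_0(\bs)-\Risk_1(\bls)=|G^{-1/2}u|^2,\qquad L=\Sigma_1^{-1}AG^{-1/2}.
\]
The Woodbury identity gives $LL^\top=\Omega$. Hence $L=\Omega^{1/2}O$, where the columns of $O$ form an orthonormal basis of $\col(\Omega)$. Part (a) follows with $z=OG^{-1/2}u$.

For (b), choose $A$ of full column rank with $AA^\top=\Sigma_0-\Sigma_1$, and set $w=A^\top\bls+G^{1/2}O^\top z$. Let $X\sim\mathcal N(0,\Sigma_1)$ and $Y\mid X\sim\mathcal N(\bls^\top X,s^2)$. Take $B=0$, $b=\E[XY]/\E Y^2$, $\xi_Y=Y$, $\xi_X=X-bY$, $W=A-bw^\top$, and an independent standard Gaussian $Z$. The variables $\xi_X,\xi_Y$ are jointly Gaussian and uncorrelated, so Assumption~\ref{as:ca} holds. The calculation above gives the remaining claims. \qed

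\subsection{Concentration and least squares}

We use three standard facts. Let $(x_i,\varepsilon_i)\in\R^p\times\R$, $i\le n$, be i.i.d., with $x_i$ centered, $\E x_ix_i^\top=\Id_p$, $\E\varepsilon_ix_i=0$, $\|\varepsilon_i\|_{\psi_2}\le K\sigma$, and $\|u^\top x_i\|_{\psi_2}\le K|u|$ for all $u$. For $t\ge1$ and $q=(p+t)/n$, each of
\begin{align}
\Big\|\frac1n\sum_ix_ix_i^\top-\Id_p\Big\|&\le C(\sqrt q+q),\label{eq:F1}\\
\Big|\frac1n\sum_i\varepsilon_ix_i\Big|&\le C\sigma(\sqrt q+q)\label{eq:F2}
\end{align}
holds with probability at least $1-e^{-t}$. Also, for $1\le t\le n$,
\begin{equation}\label{eq:F3}
\Big\|\frac1n\sum_i\varepsilon_iu^\top x_i\Big\|_{L^t}\le C\sigma|u|\sqrt{t/n}.
\end{equation}
Inequality~\eqref{eq:F1} is~\cite[Theorem~4.6.1]{vershynin}. For unit $u$, the variables $\varepsilon_iu^\top x_i$ are centered with sub-exponential norm at most $K^2\sigma$. By Bernstein's inequality~\cite[Theorem~2.8.1]{vershynin}, their average exceeds $C\sigma(\sqrt{v/n}+v/n)$ in absolute value with probability at most $2e^{-v}$. A union bound over a $\frac12$-net of the sphere of size $5^p$ gives~\eqref{eq:F2}, and integrating the tail gives~\eqref{eq:F3}. After whitening, these facts apply to the covariates of either domain restricted to any fixed $p$-dimensional space of coefficients, with $\varepsilon_i$ the population residuals.

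\begin{lemma}\label{lem:ls}
Let $\bh$ be a least squares solution over a fixed $k$-dimensional affine space $\mathcal S$, computed from $n\ge C(k+t)$ labeled observations of domain $m$, where $t\ge1$. Let $\beta$ minimize $\Risk_m$ over $\R^d$. With probability at least $1-2e^{-t}$,
\[
\|\bh-\beta\|_{\Sigma_m}^2\le8\dist_{\Sigma_m}^2(\beta,\mathcal S)+C\sigma^2(k+t)/n .
\]
\end{lemma}

\begin{proof}
Write $\|x\|_n^2=\frac1n\sum_i(X_i^\top x)^2$ and $g(x)=\frac1n\sum_i(Y_i-\beta^\top X_i)X_i^\top x$. The empirical risk satisfies
\begin{equation}\label{eq:basic}
\Rh(\beta+x)-\Rh(\beta)=\|x\|_n^2-2g(x).
\end{equation}
The linear span of $\mathcal S-\beta$ has dimension at most $k+1$. By~\eqref{eq:F1} and~\eqref{eq:F2}, with the stated probability every $x$ in this span has $\frac12\|x\|_{\Sigma_m}^2\le\|x\|_n^2\le\frac32\|x\|_{\Sigma_m}^2$ and $|g(x)|\le\tau\|x\|_{\Sigma_m}$, where $\tau=C\sigma\sqrt{(k+t)/n}$. Then~\eqref{eq:basic} lies between $\frac14\|x\|_{\Sigma_m}^2-4\tau^2$ and $2\|x\|_{\Sigma_m}^2+2\tau^2$. Comparing $\bh$ with the point of $\mathcal S$ nearest to $\beta$ proves the lemma.
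\end{proof}

\section{Proof of the risk upper bound}\label{app:upper}

The two assumptions, the spectrum, the excess risk, the equations~\eqref{eq:gev} and the least squares problems are all preserved by an invertible linear change of the covariates. Our arguments apply to any choice of eigenvectors and minimizers. In this appendix we may therefore assume that
\[
\Sigma_1=\Id,\qquad\Sigma_0=\Id+\Theta,\qquad\Theta=\diag(\theta_1,\dots,\theta_d).
\]
Then $\Omega$ equals $\Lambda=\Theta(\Id+\Theta)^{-1}$, and $\Sigma_0^{-1}=\Id-\Lambda$. Define the relative errors
\[
E_1=\Sh_1-\Id,\qquad E_0=\Sigma_0^{-1/2}\Sh_0\Sigma_0^{-1/2}-\Id .
\]
We first show that $\Lambda$ is small on the orthogonal complement of $\Uh_k$. By duality, this bounds the distance from $\bs$ to the fine-tuning space. Lemma~\ref{lem:ls} then completes the proof.

\subsection{A weighted perturbation bound without a gap}

\begin{lemma}\label{lem:perturb}
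There are universal $c_0,C_0>0$ with the following property. Let $1\le k\le r$, $k<d$, and $0<\eta_1\le\eta$. Suppose that $\|E_1\|\le\eta_1$, that $\|E_0\|\le\eta+\eta^2$, and that the leading $k\times k$ block of $E_0$ has norm at most $1/4$. If
\[
\phi:=\theta_{k+1}+\eta^2/\theta_k+\eta_1^2\le c_0,
\]
then $y^\top\Lambda y\le C_0\phi|y|^2$ for all $y\perp\Uh_k$.
\end{lemma}

The lemma allows $\eta$ to be large, as it is when $N_0\ll d$.

\begin{proof}
Take $c_0\le1/4$, so that $\Sh_1\succeq\Id/2$. Put $\zeta=\eta+\eta^2$ and
\[
\Dh=\Sh_0-\Sh_1=\Theta+\Sigma_0^{1/2}E_0\Sigma_0^{1/2}-E_1 .
\]
Let $V=(\uh_{k+1},\dots,\uh_d)$ and $T=\diag(\thh_{k+1},\dots,\thh_d)$. Then
\begin{equation}\label{eq:eig}
\Dh V=VT+E_1VT,\qquad V^\top\Sh_1V=\Id_{d-k},\qquad\|V\|\le\sqrt2 .
\end{equation}

\emph{(a) The discarded eigenvalues.} If $x$ is supported on the last $d-k$ coordinates, then $x^\top\Dh x\le(\theta_{k+1}+3\zeta)|x|^2$, because $\theta_{k+1}\le1$ and $\eta_1\le\zeta$. The Courant--Fischer formula for the quotient $x^\top\Dh x/x^\top\Sh_1x$ gives $\thh_{k+1}\le2\theta_{k+1}+6\zeta$. Also $\Sh_0\succeq(1-\zeta)\Id$. For $\zeta\le1$ this follows from $\Sigma_0\succeq\Id$, and for $\zeta>1$ from $\Sh_0\succeq0$. Thus $\Dh\succeq-2\zeta\Id$ and $\thh_d\ge-4\zeta$. We conclude that
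\[
\|T\|\le\mu:=6(\theta_{k+1}+\zeta).
\]

\emph{(b) Weak directions.} Let $\ell$ be the number of $j\ge1$ with $\theta_j>8\mu$, so that $\ell\le k$. We claim that
\begin{equation}\label{eq:weak}
\theta_{\ell+1}\le2(48+48^2)\phi .
\end{equation}
This is clear if $\ell=k$. Otherwise $\eta^2\le\phi\theta_k\le\phi\theta_{\ell+1}$, and so
\[
\theta_{\ell+1}\le8\mu\le48\big(\phi+\sqrt{\phi\theta_{\ell+1}}+\phi\theta_{\ell+1}\big)\le(48+48^2)\phi+\big(\tfrac14+48\phi\big)\theta_{\ell+1}.
\]
For $c_0\le1/192$ this gives~\eqref{eq:weak}. Decreasing $c_0$, we may assume $\theta_{\ell+1}\le1$.

Let $I=\{1,\dots,\ell\}$ and $J=\{\ell+1,\dots,d\}$. A double subscript denotes a block. A single subscript denotes a diagonal block for $\Theta$ and $\Lambda$, and a set of rows otherwise. By~\eqref{eq:weak},
\begin{equation}\label{eq:tail}
\|\Lambda_J^{1/2}V_J\|^2\le2\theta_{\ell+1}\le4(48+48^2)\phi .
\end{equation}

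\emph{(c) Strong directions.} Suppose $\ell\ge1$. We first note that $\|(E_0)_{IJ}\|\le2\eta$. If $\eta\le1$, this follows from $\zeta\le2\eta$. If $\eta>1$, positive semidefiniteness of $\Id+E_0$ gives
\[
\|(E_0)_{IJ}\|^2\le\|(\Id+E_0)_{II}\|\,\|(\Id+E_0)_{JJ}\|\le\tfrac54(1+\zeta)\le4\eta^2 .
\]
Put $h=\sqrt{1+1/\theta_\ell}=\|\Theta_I^{-1/2}(\Id+\Theta_I)^{1/2}\|$ and $M=\Theta_I^{-1/2}\Dh_{II}\Theta_I^{-1/2}$. Using $\|(E_0)_{II}\|\le\frac14\wedge\zeta$, $\theta_\ell>48\zeta$ and $\theta_{\ell+1}\le1$, we obtain
\begin{align*}
\|M-\Id\|&\le h^2\|(E_0)_{II}\|+\eta_1/\theta_\ell\le\tfrac14+2\zeta/\theta_\ell\le\tfrac12,\\
\|\Theta_I^{-1/2}\Dh_{IJ}\|&\le2\sqrt2\,h\eta+\eta_1/\sqrt{\theta_\ell}\le4h\eta .
\end{align*}
Let $F=\Theta_I^{1/2}V_I$. Multiplying the rows $I$ of the first identity in~\eqref{eq:eig} by $\Theta_I^{-1/2}$ gives
\[
MF=-\Theta_I^{-1/2}\Dh_{IJ}V_J+\Theta_I^{-1}FT+\Theta_I^{-1/2}(E_1V)_IT .
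\]
Since $\|T\|\le\theta_\ell/8$, it follows that
\[
\tfrac12\|F\|\le4\sqrt2\,h\eta+\tfrac18\|F\|+\tfrac{\sqrt2}8\eta_1\sqrt{\theta_\ell},
\]
and hence $\|F\|\le16h\eta+\eta_1\sqrt{\theta_\ell}$. As $\theta_\ell\ge\theta_k$,
\begin{equation}\label{eq:head}
\|\Lambda_I^{1/2}V_I\|\le\frac{\|F\|}{\sqrt{1+\theta_\ell}}\le\frac{16\eta}{\sqrt{\theta_\ell}}+\eta_1\le17\sqrt\phi .
\end{equation}

\emph{(d) Combining.} By~\eqref{eq:gev} and a dimension count, every $y\perp\Uh_k$ has the form $y=\Sh_1Va$. Then $|y|^2\ge\frac12a^\top V^\top\Sh_1Va=\frac12|a|^2$. Since $\|\Lambda\|\le1$, we also have $|\Lambda^{1/2}y|\le(\|\Lambda^{1/2}V\|+\sqrt2\eta_1)|a|$. The lemma follows from~\eqref{eq:tail} and~\eqref{eq:head}.
\end{proof}

\subsection{Distance to the fine-tuning space}

\begin{proposition}\label{prop:approx}
Let $t\ge1$, $0\le k\le r$ and $\psi_k(t)\le c$, where $t/n_0$ may be omitted if $k=0$. With probability at least $1-5e^{-t}$,
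\[
\dist_{\Sigma_0}^2(\bs,\bhls+\Uh_k)\le C\sigma^2\Big(\frac{d+t}{n_1}+\theta_{k+1}+\frac{d+t}{N\theta_k}\Big).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:ellipsoid}(a), $x:=\bs-\bhls=\Lambda^{1/2}z+\Delta$, where $|z|\le\sigma$ and $\Delta=\bls-\bhls$. Lemma~\ref{lem:ls} with $\mathcal S=\R^d$ gives $|\Delta|^2\le C\sigma^2(d+t)/n_1$ with probability at least $1-2e^{-t}$. For $k=0$, the claim follows from $\|x\|_{\Sigma_0}\le\sigma\sqrt{\theta_1}+\sqrt{1+\theta_1}\,|\Delta|$. For $k=d$ the distance is zero.

For $1\le k<d$, apply~\eqref{eq:F1} to $E_1$, to $E_0$, and to the leading $k\times k$ block of $E_0$. The last application uses $(k+t)/N_0\le c$. With probability at least $1-3e^{-t}$, the hypotheses of Lemma~\ref{lem:perturb} hold with
\[
\eta_1=C\sqrt{(d+t)/N_1},\qquad\eta=C\sqrt{(d+t)/N}.
\]
For small $c$ we have $\phi\le c_0$ and $C_0\phi\le1/2$. Hilbert space duality gives
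\[
\dist_{\Sigma_0}(x,\Uh_k)=\sup\{y^\top x:\ y\perp\Uh_k,\ y^\top(\Id-\Lambda)y\le1\}.
\]
By Lemma~\ref{lem:perturb}, every such $y$ has $|y|^2\le2$ and $y^\top\Lambda y\le2C_0\phi$. Thus $y^\top x\le\sigma\sqrt{2C_0\phi}+\sqrt2|\Delta|$, which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The space $\bhls+\Uh_k$ is independent of the fitting sample. Condition on it, apply Lemma~\ref{lem:ls} with $n\ge n_0/6$, and insert Proposition~\ref{prop:approx}. The failure probability is at most $7e^{-t}\le\delta$. For $k=0$ we have $\bh_0=\bhls$, so Proposition~\ref{prop:approx} alone suffices. The last claim is Lemma~\ref{lem:ls} with $\mathcal S=\R^d$. \qed

\section{Risk upper bound with model selection}\label{app:select}

\begin{proposition}\label{prop:select}
Let $4\le t\le cn$. Conditionally on $\bhls$ and the spaces $\Uh_k$, with probability at least $1-4e^{-t}$,
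\[
\Ex(\bh_{\widehat k})\le7\min_{k\in\Grid}\Ex(\bh_k)+C\sigma^2t/n .
\]
\end{proposition}

\begin{proof}
In this proof $\|\cdot\|$ denotes $\|\cdot\|_{\Sigma_0}$, and $\|\cdot\|_{\rm fit}$, $\|\cdot\|_{\rm val}$ are its empirical versions. Put $x_k=\bh_k-\bs$.

\emph{(a) The path is one-dimensional.} Choose $c_1\in(0,1)$ so that the right side of~\eqref{eq:F1} is at most $1/2$ when $p+t\le2c_1n$, and take $c\le c_1$. Let $\bar k=d\wedge\lfloor c_1n\rfloor$, $\Grid_1=\Grid\cap[0,\bar k]$ and $\Grid_2=\Grid\setminus\Grid_1$. Since $\Grid_2\subset(c_1n,n]$, we have $|\Grid_2|\le C$.

With probability at least $1-e^{-t}$, $\frac12\|x\|^2\le\|x\|_{\rm fit}^2\le\frac32\|x\|^2$ on $\Uh_{\bar k}$. Fix a fitting sample with this property. Let $k_1$ minimize $\|x_k\|$ over $\Grid_1$, and put $s_k=\Rh_{\rm fit}(\bh_k)-\Rh_{\rm fit}(\bh_{k_1})$. The spaces are nested, so Pythagoras' theorem gives $\|x_j-x_k\|_{\rm fit}^2=|s_j-s_k|$. Therefore, for $j,k\in\Grid_1$,
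\begin{equation}\label{eq:curve}
\|x_j-x_k\|^2\le2|s_j-s_k|,\qquad|s_k|\le\tfrac32\|x_k-x_{k_1}\|^2\le6\|x_k\|^2 .
\end{equation}

\emph{(b) Chaining.} Let $g$ be the linear form in~\eqref{eq:basic} for the validation sample. On the finite set $\mathcal T=\{s_k:k\in\Grid_1\}$ define $\Gamma(s_k)=g(x_k-x_{k_1})$. This is well defined by~\eqref{eq:curve}, and $\Gamma(0)=0$. By~\eqref{eq:F3} and~\eqref{eq:curve},
\[
\|\Gamma(s)-\Gamma(s')\|_{L^t}\le\tau\sqrt{|s-s'|},\qquad\tau=C\sigma\sqrt{t/n}.
\]
Fix $a>0$. At level $i\ge0$, partition $[-a,a]$ dyadically into $2^i$ intervals. Choose a point of $\mathcal T$ in each interval that meets $\mathcal T$, choosing $0$ at level zero. At level $i\ge1$ there are at most $2^i$ chosen points, each within $4a2^{-i}$ of the point chosen in its parent interval. Every point of $\mathcal T\cap[-a,a]$ is chosen at all large levels. Since $t\ge4$,
\[
\Big\|\max_{s\in\mathcal T,\,|s|\le a}|\Gamma(s)|\Big\|_{L^t}\le\sum_{i\ge1}2^{i/t}\tau\sqrt{4a2^{-i}}\le11\tau\sqrt a .
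\]
Apply this with $a=2^ia_0$, $i\ge0$. If $i$ is the least index with $|s|\le2^ia_0$, then $|s|+a_0\ge2^{i-1}a_0$. Hence
\[
\Big\|\max_{s\in\mathcal T}\frac{|\Gamma(s)|}{|s|+a_0}\Big\|_{L^t}\le\sum_{i\ge0}\frac{11\tau\sqrt{2^ia_0}}{2^{i-1}a_0}\le\frac{76\tau}{\sqrt{a_0}} .
\]
Take $a_0=(96\cdot76e\tau)^2$. By Markov's inequality, the maximum is at most $1/96$ with probability at least $1-e^{-t}$. On this event,~\eqref{eq:curve} gives
\[
|g(x_k-x_{k_1})|\le\tfrac1{16}\|x_k\|^2+C\tau^2\qquad(k\in\Grid_1).
\]

\emph{(c) Combining.} Apply~\eqref{eq:F2} with $p=1$ and a union bound over the at most $C$ elements of $\Grid_2\cup\{k_1\}$. With probability at least $1-e^{-t}$, each of them satisfies $|g(x_k)|\le C\tau\|x_k\|\le\frac1{16}\|x_k\|^2+C\tau^2$. Together with (b) and the choice of $k_1$, this yields $|g(x_k)|\le\frac18\|x_k\|^2+C\tau^2$ for all $k\in\Grid$.

Finally, $|\Grid|\le\log_2n+3$ and $n\ge4/c$, so $1+t+\log|\Grid|\le2c_1n$ for small $c$. By~\eqref{eq:F1} with $p=1$ and a union bound, $\frac12\|x_k\|^2\le\|x_k\|_{\rm val}^2\le\frac32\|x_k\|^2$ for all $k\in\Grid$, with probability at least $1-e^{-t}$. On these four events,~\eqref{eq:basic} gives
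\[
\tfrac14\|x_k\|^2-C\tau^2\le\Rh_{\rm val}(\bh_k)-\Rh_{\rm val}(\bs)\le\tfrac74\|x_k\|^2+C\tau^2\qquad(k\in\Grid).
\]
The definition of $\widehat k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
We have $t\ge4$ and $t/n_0\le\psi(t)\le c$. Let $k$ attain the minimum defining $\psi(t)$, with $k=d$ if $\psi(t)=(d+t)/n_0$. Since $k\le cn_0$, there is $k'\in\Grid$ with $k\le k'\le2k$. The spaces are nested, so
\[
\dist_{\Sigma_0}^2(\bs,\bhls+\Uh_{k'})\le C\sigma^2\psi(t)
\]
with probability at least $1-5e^{-t}$. This is trivial if $k=d$, and follows from Proposition~\ref{prop:approx} otherwise. Lemma~\ref{lem:ls} gives $\Ex(\bh_{k'})\le C\sigma^2\psi(t)$, and Proposition~\ref{prop:select} transfers this bound to $\bh_{\widehat k}$. The total failure probability is at most $11e^{-t}=\delta$.
\end{proof}

\section{Proof of the risk lower bound}\label{app:lower}

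We construct three Gaussian families, one each for the source labels, the target labels and the covariates. All three are handled by the following variant of Assouad's lemma (cf.~\cite[Chapter~2]{tsybakov}).

\begin{lemma}\label{lem:cube}
Let $P_\omega$, $\omega\in\{\pm1\}^p$, be laws of the full data, with excess risks $\Ex_\omega$. Suppose that $\KL(P_\omega\|P_*)\le p/32$ for some law $P_*$ and all $\omega$. Suppose also that, for some $\rho>0$ and some linear map $\pi:\R^d\to\R^p$,
\[
\Ex_\omega(\beta)\ge\big|\pi\beta-\sqrt{\rho/p}\,\omega\big|^2\qquad\text{for all $\beta$ and $\omega$}.
\]
Then every estimator satisfies $\max_\omega P_\omega\{\Ex_\omega(\bh)\ge\rho/8\}\ge1/4$.
\end{lemma}

\begin{proof}
Draw $\omega$ uniformly and then the data from $P_\omega$. Let $\widehat\omega\in\{\pm1\}^p$ be a sign vector of $\pi\bh$, and let $H$ be its Hamming distance from $\omega$. Then $\Ex_\omega(\bh)\ge\rho H/p$. If the data were instead drawn from $P_*$ independently of $\omega$, the mean of $\exp(\widehat\omega^\top\omega/4)$ would be $\cosh(1/4)^p\le e^{p/32}$. The inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$ therefore gives $\E\,\widehat\omega^\top\omega\le p/4$, that is, $\E H\ge3p/8$. Since $H\le p$, the event $H\ge p/8$ has probability at least $1/4$.
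\end{proof}

In each family below, the covariates are centered Gaussian and the labels follow Gaussian linear models. The noise variances $s_0^2,s_1^2$ are the same under $P_\omega$ and $P_*$. If $\Sigma_{m,\omega},\beta_{m,\omega}$ and $\Sigma_{m,*},\beta_{m,*}$ denote the parameters of domain $m$, the chain rule gives
\begin{equation}\label{eq:kl}
\KL(P_\omega\|P_*)=\sum_{m=0,1}\Big[N_m\KL\big(\mathcal N(0,\Sigma_{m,\omega})\|\mathcal N(0,\Sigma_{m,*})\big)+\frac{n_m}{2s_m^2}\|\beta_{m,\omega}-\beta_{m,*}\|_{\Sigma_{m,\omega}}^2\Big].
\end{equation}
Every $P_\omega$ will have $s_0^2=\sigma^2$ and will belong to $\Pf(\theta)$ by Lemma~\ref{lem:ellipsoid}(b). We keep the notation $\Theta$ and $\Lambda$ of Appendix~\ref{app:upper}. Call a number $L$ \emph{unavoidable} if Theorem~\ref{thm:lower} holds with $L$ in place of $\psi\wedge1$.

\subsection{The cost of the shared coefficient}

Take $\Sigma_0=\Id$, $\Sigma_1=(\Id+\Theta)^{-1}$, $z=0$, $s_1^2=\sigma^2$ and $\bs=\bls=\sqrt{\rho/d}\,\omega$, with $p=d$. Under $P_*$ both coefficients are zero. Since $\Sigma_1\preceq\Id$,~\eqref{eq:kl} is at most $(n_0+n_1)\rho/(2\sigma^2)$. Lemma~\ref{lem:cube} applies with $\pi$ the identity and $\rho=\sigma^2d/(16(n_0+n_1))$. Hence
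\begin{equation}\label{eq:L1}
d/(n_0+n_1)\quad\text{is unavoidable.}
\end{equation}

\subsection{The cost of the correction}

Fix $1\le j\le r$ and keep the same covariances, so that $\Omega=\Theta$. Take $\bls=0$ and $\bs=\sqrt{\rho/j}\,(\omega,0)$, with $p=j$ and $\rho=\sigma^2(\theta_j\wedge j/n_0)/16$. The corresponding $z$ has
\[
|z|^2=\frac\rho j\sum_{i\le j}\frac1{\theta_i}\le\frac{\sigma^2}{16}.
\]
This value does not depend on $\omega$, so we may set $s_1^2=\sigma^2-|z|^2$. Let $P_*$ have the same covariances and noise variances, and zero coefficients. Then~\eqref{eq:kl} equals $n_0\rho/(2\sigma^2)\le j/32$. Taking $\pi$ to be the projection on the first $j$ coordinates, we find that
\begin{equation}\label{eq:L2}
\theta_j\wedge(j/n_0)\quad\text{is unavoidable.}
\end{equation}

\subsection{The cost of locating the shift}

We show that for each $1\le j\le r$,
\begin{equation}\label{eq:L3}
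\min\Big\{\theta_j,\ \frac d{N\theta_j},\ \frac d{n_0},\ 1\Big\}\quad\text{is unavoidable.}
\end{equation}
For $j>d/2$ this follows from~\eqref{eq:L2}. Let $j\le d/2$, $p=d-j\ge d/2$ and $\lambda_j=\theta_j/(1+\theta_j)$.

\paragraph{1. Designing the family.} Let $v_\omega=(0,\omega)/\sqrt p$, supported on the last $p$ coordinates, and let $e_j$ be the $j$-th basis vector. For $\alpha\in(0,1]$ and $\chi=1-\sqrt{1-\alpha^2}\le\alpha^2$, define the plane rotation
\[
R=R_\omega=\Id-\chi(e_je_j^\top+v_\omega v_\omega^\top)+\alpha(v_\omega e_j^\top-e_jv_\omega^\top).
\]
It fixes the first $j-1$ coordinates and satisfies $Re_j=(1-\chi)e_j+\alpha v_\omega$. Moreover,
\[
R_{ab}^2=R_{ba}^2,\qquad\|R-\Id\|_{\rm F}^2=4\chi,\qquad|Re_j-e_j|^2=|R^\top e_j-e_j|^2=2\chi .
\]
We rotate the covariance of the domain with fewer covariates:
\[
\begin{array}{lllll}
\text{if }N_0\le N_1:&\Sigma_1=\Id,&\Sigma_0=R(\Id+\Theta)R^\top,&\Omega=R\Lambda R^\top,&\kappa:=\lambda_j;\\[2pt]
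\text{if }N_0>N_1:&\Sigma_0=\Id,&\Sigma_1=R(\Id+\Theta)^{-1}R^\top,&\Omega=R\Theta R^\top,&\kappa:=\theta_j .
\end{array}
\]
The spectrum is $\theta$ in both cases. Take $\bls=0$, $s_1^2=\sigma^2/2$ and $z=\sigma Re_j/\sqrt2$, so that $\bs=\sigma\sqrt{\kappa/2}\,Re_j$. Let $P_*$ be the same construction with $R=\Id$.

\paragraph{2. Upper bounding the KL divergence.} Let $S=\diag(q_1,\dots,q_d)$ be $\Id+\Theta$ or its inverse. For $a,b\ge j$, the ratio $q_a/q_b$ lies between $(1+\theta_j)^{-1}$ and $1+\theta_j$, so $q_a/q_b+q_b/q_a-2\le\theta_j\lambda_j$. Rotation preserves the determinant, and therefore
\begin{align*}
\KL\big(\mathcal N(0,RSR^\top)\|\mathcal N(0,S)\big)
&=\frac12\sum_{a,b}R_{ab}^2\Big(\frac{q_b}{q_a}-1\Big)\\
&=\frac14\sum_{a\ne b}R_{ab}^2\Big(\frac{q_a}{q_b}+\frac{q_b}{q_a}-2\Big)\le\alpha^2\theta_j\lambda_j\le\kappa\alpha^2\theta_j .
\end{align*}
The source labels contribute nothing to~\eqref{eq:kl}. If $N_0>N_1$, the target labels contribute at most $n_0\kappa\alpha^2/2$. If $N_0\le N_1$, they contribute
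\[
\frac{n_0\kappa}4\|e_j-R^\top e_j\|_{\Id+\Theta}^2\le\frac{n_0\kappa\alpha^2(1+\theta_j)}2,
\]
because $e_j-R^\top e_j$ is supported on coordinates $j,\dots,d$. In this case $n_0\le N$. In both cases we obtain
\[
\KL(P_\omega\|P_*)\le\kappa\alpha^2(2N\theta_j+n_0).
\]

\paragraph{3. Separation.} Let $\pi$ be the projection on the last $p$ coordinates. Then $\pi\bs=\sqrt{\rho/p}\,\omega$ with $\rho=\sigma^2\kappa\alpha^2/2$. Since $\Sigma_0\succeq\Id$, the second hypothesis of Lemma~\ref{lem:cube} holds.

\paragraph{4. Conclusion.} Choose $\alpha$ so that
\[
\kappa\alpha^2=\frac1{192}\min\Big\{\kappa,\ \frac d{N\theta_j},\ \frac d{n_0}\Big\}.
\]
The divergence is then at most $d/64\le p/32$. Since $\kappa\ge(\theta_j\wedge1)/2$, Lemma~\ref{lem:cube} proves~\eqref{eq:L3}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $L$ be the largest of the quantities in~\eqref{eq:L1}, \eqref{eq:L2} and~\eqref{eq:L3} over $1\le j\le r$. It is unavoidable, so it suffices to show $\psi\wedge1\le5L$.

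The indices $j\ge1$ with $\theta_j\ge\max\{j/n_0,\sqrt{d/N}\}$ form an initial segment $\{1,\dots,k\}$, where $0\le k\le r$. With $\bar\psi=1\wedge(d/n_0)$, definition~\eqref{eq:psi} gives
\[
\psi\wedge1\le\Big(\bar\psi\wedge\frac d{n_1}\Big)+\frac k{n_0}+\Big(\bar\psi\wedge\frac d{N\theta_k}\Big)+(\bar\psi\wedge\theta_{k+1}).
\]
The first term is at most $2d/(n_0+n_1)\le2L$. The second and third vanish if $k=0$. Otherwise $k/n_0\le\theta_k$ and $d/(N\theta_k)\le\theta_k$, so each is at most $L$, by~\eqref{eq:L2} and~\eqref{eq:L3} with $j=k$. The fourth vanishes if $k=r$. Otherwise either $\theta_{k+1}<(k+1)/n_0$ or $\theta_{k+1}<d/(N\theta_{k+1})$, so it is at most $L$, by~\eqref{eq:L2} or~\eqref{eq:L3} with $j=k+1$. \qed

\section{Proofs of the corollaries}\label{app:cor}

\subsection{Proof of Corollary~\ref{cor:rate}}

Theorem~\ref{thm:lower} gives the lower bound on $\Mf(\Pf(\theta))$. For the upper bound, the truncation at $\sigma^2$ lets us assume that $\psi$ is below a small constant. Apply Theorem~\ref{thm:upper} with $\delta=1/10$, so that $t\le5$, to the estimator corresponding to the smallest term in $\psi$. If this is $\bh_0$, use the version without $t/n_0$. The bound is at most $6C\sigma^2\psi$.

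For~\eqref{eq:rank}, let $\psi_{r,\gamma}$ be the minimum on its right side, and again assume for the upper bound that it is small. Take any spectrum in the class. If $k$ is the number of $j\ge1$ with $\theta_j>\sqrt{d/N}$, then $\psi_k(0)\le r/n_0+d/n_1+2\sqrt{d/N}$. If $\gamma>0$, then also $\psi_r(0)\le r/n_0+d/n_1+d/(N\gamma)$. Hence $\psi(t)\le6\psi+5/n_0\lesssim\psi_{r,\gamma}$. Theorem~\ref{thm:adaptive} gives the upper bound with a single estimator for the whole class.

For the lower bound, take $\theta_1=\dots=\theta_r=a$ and $\theta_{r+1}=0$. Then
\[
\min_k\psi_k(0)=\frac d{n_1}+\min\Big\{a,\ \frac r{n_0}+\frac d{Na}\Big\}.
\]
For $a=\max\{\gamma,r/n_0\}$ the last minimum is at least $r/n_0$. For $a=\max\{\gamma,\sqrt{d/N}\}$ it is at least $d/(Na)=\frac d{N\gamma}\wedge\sqrt{d/N}$. One of these two spectra has $\psi\wedge1\ge\psi_{r,\gamma}/2$, and Theorem~\ref{thm:lower} applies to it. \qed

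\subsection{Proof of Corollary~\ref{cor:aw}}

Consider the auxiliary source distribution of $(\xi,0)$. Together with the target, it satisfies Assumption~\ref{as:ca} with $r=1$, $B=0$, $b=a_0$, $\xi_X=\xi$, $\xi_Y=0$, $Z=Y/\nu$, $w=\nu$ and $W=0$. For this pair $\Sigma_1=S$, $\bls=0$ and $\theta_1=\vartheta$. By independence and the triangle inequality, every linear form in $(\xi,Y)$ has sub-Gaussian norm at most $\sqrt2K$ times its standard deviation. So Assumption~\ref{as:tails} holds with $\sqrt2K$ and $\sigma^2=\Risk_0(\bs)$.

Work in the coordinates of Appendix~\ref{app:upper}, where $S=\Id$. The residual second-moment matrix does not involve $a_1$, and equals
\[
\Sh_1=\frac1{n_1}\sum_i\xi_i\xi_i^\top-\frac{ff^\top}{\widehat\nu^2},\qquad f=\frac1{n_1}\sum_iY_i\xi_i,\qquad\widehat\nu^2=\frac1{n_1}\sum_iY_i^2 .
\]
Apply~\eqref{eq:F1} to $\xi$ and to $Y/\nu$, and~\eqref{eq:F2} to $f$. With probability at least $1-3e^{-t}$, this gives $\|\Sh_1-\Id\|\le C\sqrt{(d+t)/n_1}$. The proof of Proposition~\ref{prop:approx} now applies with $\Delta=0$ and with $N_1$ replaced by $n_1$. Use it with $k=0$ or $k=1$, according to which term attains the minimum in $\psi_{\sf aw}$. Since $\Uh_0\subset\Uh_1$, we get $\dist_{\Sigma_0}^2(\bs,\Uh_1)\le C\sigma^2\psi_{\sf aw}$ with probability at least $1-5e^{-t}$. Lemma~\ref{lem:ls} completes the proof, with total failure probability at most $7e^{-t}\le\delta$. \qed

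\end{document}
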